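# A Short Proof for Shared-Noise Verifiable Differentially Private Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Park and Fan introduced two protocols, SN-VBM and SN-VLM, in which several provers add one jointly sampled noise term to a count and a public verifier audits the result. Their main theorem states that both protocols are verifiably differentially private. Its proof treats multiplication, coin generation, Bernoulli sampling and the two mechanisms as separate layers, each with its own security argument.

We give one direct proof for both protocols, with unchanged parameters. The assumptions are theirs: ideal committed Beaver triples, an ideal bit-proof oracle that receives the witness, and hardness of discrete logarithms. Soundness holds, with abort, against any number of statically corrupted provers. Zero knowledge protects the honest clients whenever one prover is honest.

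The main observation is that the field element $1/2$ absorbs the arithmetic XOR $x+y-2xy$. If the honest prover contributes $1/2$ to every coin, the noise becomes a known constant. The simulator therefore only has to run the protocol once, on inputs that it fixes in advance.

## 1 Introduction

Differential privacy (DP) [7] protects a count by adding noise. Verifiable DP [3] also asks for evidence that the noise was sampled correctly, and this evidence must not reveal the noise.

Park and Fan [13] achieve this with a single noise sample shared among $m$ provers. Their main result (Theorems 4 and 5 with Lemmas 1 and 3 of [13]) says that their binomial mechanism **SN-VBM** and their Laplace mechanism **SN-VLM** are perfectly complete, sound, computationally zero knowledge and $(\epsilon,\delta)$-DP. We reprove it as Theorem 2. The only outside theorem we use is Hoeffding's inequality.

### 1.1 Our Contributions

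All results hold in the model of Section 2: ideal triples, ideal bit proofs, hard discrete logarithms, and a static polynomial-time adversary that may abort.

- **One Argument for Both Mechanisms:** We prove verifiability for any polynomial-size arithmetic noise circuit from two short lemmas, one about binding and one about hiding. No subprotocol needs its own security statement or simulator.
- **A Simulator That Just Runs the Protocol:** It changes the honest parties' inputs and declares their bit proofs valid. It needs no rewinding or commitment trapdoor, and its analysis needs no hybrid sequence or composition theorem.
- **Sharper Conclusions:** The coins are exactly uniform if the verifier or a prover is honest. With an honest prover and an honest client, the simulation is statistically close to the real view, for each output value separately.

### 1.2 Technical Overview

**Binding.** The corrupted provers can always compute one opening of the product of their commitments. Using a different one would reveal a discrete logarithm. Hence the protocol evaluates its circuit correctly or aborts.

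**Hiding.** Until the output is opened, the adversary's view is independent of the honest parties' secrets, even if these are arbitrary field elements. In particular, the adversary cannot correlate its bits with those of an honest prover, so the coins are uniform.

**Simulation.** The difficulty is the last message. The simulator must make the output equal a given value $y$. But it commits to its shares before the adversary chooses its bits, and those bits affect the noise. The identity

$$\tfrac12\oplus b=\tfrac12+b-2\cdot\tfrac12\cdot b=\tfrac12 \tag{1}$$

removes their effect. Let the honest prover contribute $1/2$ to every coin. Then the noise circuit $f$ returns $f(\frac12,\dots,\frac12)$, whichever bits the others choose. Giving one client the input $y-f(\frac12,\dots,\frac12)$ and the others $0$ makes the output $y$.

### 1.3 Related Work

**Differentially Private Counting.** Distributed binomial noise and bitwise sampling of geometric noise go back to Dwork et al. [6]. Our privacy calculations are the standard ones [3, 9, 13], included to keep the proof self-contained.

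**Distributed and Verifiable DP.** The security framework is due to Biswas and Cormode [3]. Sun and He [16] develop it further and stress the need for knowledge soundness. Sabater et al. [15] verifiably sample secret-shared noise. Fu and Wang [8] give a short security proof for a discrete Laplace sampler, taking ideal shared coins as given. Wang et al. [17] treat three servers of which at most one is corrupted. These works concern other protocols or models.

**Commitments and MPC.** Baum, Damgård and Orlandi [1] made Beaver multiplication [2] publicly auditable with Pedersen commitments [14]. Our Lemmas 1 and 2 adapt standard arguments from that line of work. The usual simulator for such computations runs on dummy inputs and corrects an honest share at the end [5]. Once the shares carry Pedersen commitments, that correction requires the trapdoor $\log_g h$. The simulator in [13, Definition 3] receives only the public parameters and the output.

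**Gap and Our Contribution.** The only earlier proof of the theorem that we know is that of Park and Fan, to whom all protocols and parameters below are due. Simulating with commitments to invalid values is classical [10]. Identity (1) is a case of $1-2(x\oplus y)=(1-2x)(1-2y)$, familiar from the piling-up lemma [12]. Our contribution is to use (1) to fix the noise in advance, which makes the layered analysis unnecessary.

## 2 Preliminaries

**Notation.** There are $n$ clients, provers $Pv_1,\dots,Pv_m$ and a verifier $Vfr$. Arithmetic is in $\mathbb Z_q$ for an odd prime $q$. For all $x,y\in\mathbb Z_q$ we put $x\oplus y:=x+y-2xy$, which is XOR on bits. The numbers of parties, coins and gates are polynomial in the security parameter.

### 2.1 Additive sharing and Pedersen commitments

The public parameters $pp$ consist of a group $\mathbb G$ of order $q$ and generators $g,h$. We assume that nonuniform probabilistic polynomial-time (PPT) algorithms find $\log_g h$ with only negligible probability.

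An *opening* is a pair $\mathbf x=(x,r)\in\mathbb Z_q^2$. Its *value* is $\mathrm{val}(\mathbf x)=x$ and its *commitment* is $\mathsf{Com}(\mathbf x)=g^xh^r$. The map $\mathsf{Com}$ is a homomorphism with two further properties.

- **(B)** Distinct openings $(x,r)$ and $(x',r')$ of one commitment yield $\log_g h=(x-x')/(r'-r)$.
- **(H)** For fixed $x$, the map $r\mapsto g^xh^r$ is a bijection. Thus an opening is determined by its value and its commitment. Also, drawing $r$ uniformly is equivalent to drawing the commitment uniformly, independently of $x$.

In a *sharing* $\langle x\rangle$, each $Pv_j$ holds an opening $\mathbf x_j$ of a public commitment, and the values sum to $x$. A public constant $x$ is shared as $(x,0)$ for $Pv_1$ and $(0,0)$ for the others. Affine combinations are computed locally, and the commitments are updated by homomorphism.

In **Open**$\langle x\rangle$, each prover posts its opening. Everyone checks these against the commitments and adds the values.

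### 2.2 Verifiable DP and threat model

For $X\in\{0,1\}^n$ let $Q(X)=\sum_i x_i$. A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(X)\in S]\le e^\epsilon\Pr[M(X')\in S]+\delta$ for all sets $S$ and all $X,X'$ differing in one entry.

A PPT adversary corrupts a fixed set of parties and may speak last in each round. Public messages go on a bulletin board, and private channels are secure. A missing message or failed check aborts the protocol, except that a client without a successful bit proof is simply excluded. The verifier accepts if there is no abort.

Verifiability means completeness, soundness with respect to correctly distributed noise, and zero knowledge. Theorem 1 states these properties formally.

### 2.3 Ideal triples and bit proofs

As in [13], two ideal functionalities are available.

- $\mathcal F_{\mathsf{VCT}}$ draws $u,v$ uniformly and deals uniformly random sharings $\langle u\rangle,\langle v\rangle,\langle w\rangle$ with $w=uv$.
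- $O_{\mathsf{OR}}$ privately receives a *witness* for a public commitment. It announces whether the witness is an opening of that commitment with value $0$ or $1$.

Figure 1 of [13] passes witnesses to $O_{\mathsf{OR}}$ in this way. A proof that a bit opening merely exists would certify nothing, since by (H) every group element has one.

## 3 Verifier-Auditable Computation on Shared Coins

### 3.1 Committed multiplication

**ComMult**$(\langle a\rangle,\langle b\rangle)$ takes a fresh triple, opens $d=a-u$ and $e=b-v$, and returns

$$\langle w\rangle+d\langle v\rangle+e\langle u\rangle+de. \tag{2}$$

The shared value is $(u+d)(v+e)=ab$.

### 3.2 Shared coins and the counting protocol

**SharedCoin** has five steps.

1. For all $j\ne k$, prover $Pv_j$ draws a uniform opening, posts its commitment, and sends the opening to $Pv_k$, who checks it.
2. Each $Pv_k$ draws a uniform bit $b_k$. It completes the openings it received to a sharing $\langle b_k\rangle$, committing to its own share with fresh randomness. It submits the sum of the $m$ openings to $O_{\mathsf{OR}}$ as a witness for the product of the $m$ commitments.
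3. $Vfr$ draws a uniform bit $c$, commits to it, and submits the opening to $O_{\mathsf{OR}}$.
4. The provers compute $\langle z\rangle=0\oplus\langle b_1\rangle\oplus\dots\oplus\langle b_m\rangle$ from left to right, with $m$ calls to **ComMult**.
5. $Vfr$ opens $c$. The output is $\langle z\rangle\oplus c$, an affine function of $\langle z\rangle$.

Let $f$ be an arithmetic circuit over $\mathbb Z_q$ with $N$ inputs. The counting protocol $\Pi_f$ has three stages.

- **Input.** Client $i$ deals a uniformly random sharing $\langle x_i\rangle$, and each prover checks the opening it receives (a check left implicit in [13]). The client submits the sum of the openings to $O_{\mathsf{OR}}$ as a witness for the product of the commitments.
- **Noise.** The parties run **SharedCoin** $N$ times to obtain $\langle a_1\rangle,\dots,\langle a_N\rangle$. They evaluate $f$ on these using affine operations and **ComMult**. A gate may be evaluated as soon as its inputs exist.
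- **Output.** The provers open $\langle y\rangle=\sum_i\langle x_i\rangle+\langle f(a_1,\dots,a_N)\rangle$, omitting excluded clients.

### 3.3 Security guarantees

We define the data and the noise in every execution, including aborted ones. Honest parties draw their bits in advance. Each bit of a corrupted party is the value of its accepted witness, or $0$ if there is none. The clients' bits form the database $X$. Write $Q(X)=Q_H+Q_C$ for the contributions of honest and corrupted clients. Let $a_i$ be the XOR of the $m+1$ bits of coin $i$, and let $Z=f(a_1,\dots,a_N)$.

**Theorem 1 (Verifiability of $\Pi_f$).** *In the model of Section 2, for every adversary there is a negligible $\nu$ such that the following hold for all inputs of the honest clients.*

- **(a) Completeness.** *If all parties are honest, the verifier always accepts.*
- **(b) Unbiasedness.** *If the verifier or some prover is honest, then $(a_1,\dots,a_N)$ is uniform on $\{0,1\}^N$ and independent of $X$.*
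- **(c) Soundness.** *An honest verifier accepts a value $y\ne Q(X)+Z$ with probability at most $\nu$, even if all provers are corrupted.*
- **(d) Zero knowledge.** *Suppose some prover and some client are honest, and put $Y=Q_H+Z$. There is a PPT simulator, independent of the honest inputs, such that for every $y_0$ in the support of $Y$, the adversary's view conditioned on $Y=y_0$ is within statistical distance $\nu$ of $\mathsf{Sim}(y_0,pp)$.*

When all clients are honest, as in [13, Definition 3], $Y$ is the prescribed output. In general it is that output minus the adversary's own inputs. The honest prover in (d) is also required in [13, Section 2.2]. Without one, the corrupted provers' input shares contain the whole database, and a simulator given those shares can just run the protocol.

**Remark (Aborts).** Parts (b) and (c) say that, up to probability $\nu$, the adversary can only release a correctly sampled answer or abort. This is how we read [13, Definition 4], following [3], where an early exit is not a breach. The stronger reading, that the output has the target law *conditioned on acceptance*, is false for these protocols. If all provers are corrupted, they know $y$ before opening it and can abort whenever it is odd.

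The proof uses three notions.

*The coalition.* If some prover is honest, fix one and call it $Pv_*$. The coalition then consists of the other provers, the verifier and the corrupted clients. Its honest members still follow the protocol. We only add their views to the adversary's, which makes (d) stronger. If no prover is honest, the coalition consists of the corrupted parties, and we set $\mathbf x_*=(0,0)$ in every sharing. Let $V$ be the coalition's view, including $pp$ and its random tapes, up to an abort or the start of the final **Open**.

*Executions with arbitrary secrets.* The *secrets* $\sigma$ are the honest clients' inputs and the $N$ bits of $Pv_*$. In a *$\sigma$-execution* these are arbitrary given elements of $\mathbb Z_q$, and $O_{\mathsf{OR}}$ announces success for them without checking. Honest witnesses always pass, so a real execution is a $\sigma$-execution in which the entries of $Pv_*$ are uniform bits.

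*Intended values.* The intended value of a sharing is obtained by computing in the clear from $\sigma$, the other parties' bits and the triples, with **ComMult** read as multiplication.

**Lemma 1 (Binding).** *In a $\sigma$-execution, the coalition can efficiently compute from its view, for each sharing $\langle x\rangle$ in use, an opening $\hat{\mathbf x}$ of the product of its provers' commitments, with the following properties. Say that the coalition* equivocates *if it passes an **Open** with openings whose sum is not $\hat{\mathbf x}$, or opens the verifier's commitment differently from its witness. Then:*

1. *Equivocation has negligible probability.*
2. *Until it occurs, $\mathrm{val}(\hat{\mathbf x}+\mathbf x_*)$ is the intended value of $\langle x\rangle$, and every successful **Open** returns the intended value.*

**Lemma 2 (Hiding).** *If some prover is honest, the law of $V$ in a $\sigma$-execution does not depend on $\sigma$.*

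Both lemmas and Theorem 1 are proved in Appendix A.1.

## 4 Shared-Noise Verifiable DP Mechanisms

Fix $0<\epsilon\le1$ and $0<\delta<1$. Both mechanisms of [13] have the form $\Pi_f$.

### 4.1 The binomial mechanism (SN-VBM)

Here $N=n_b:=\lceil100\epsilon^{-2}\ln(2/\delta)\rceil$ and $f(a)=\sum_i a_i$. The public constant $n_b/2$ is subtracted from the opened result.

**Lemma 3 (Privacy of SN-VBM).** *With uniform coins, $Q(X)+Z$ is $(\epsilon,\delta)$-DP.*

### 4.2 The Laplace mechanism (SN-VLM)

Set

$$s=e^{-\epsilon},\qquad t=\Big\lceil\log_2\Big(1+\frac{\ln(2/\delta)}{\epsilon}\Big)\Big\rceil,\qquad \alpha=3+\Big\lceil\log_2\frac{t+1}{\delta}\Big\rceil .$$

The subcircuit **SharedBern**$(p)$ uses $\alpha$ fresh coins $a_0,\dots,a_{\alpha-1}$ and the binary expansion $\lfloor p2^\alpha\rfloor=\sum_k\pi_k2^k$. Starting from $z=0$, it performs

$$z\leftarrow z+(a_k\oplus\pi_k)(\pi_k-z)\qquad(k=0,\dots,\alpha-1) \tag{3}$$

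and returns $z$. The only multiplication gate in each step is $z\cdot(a_k\oplus\pi_k)$.

The circuit $f$ computes

$$\beta_k=\textbf{SharedBern}\Big(\frac{s^{2^k}}{1+s^{2^k}}\Big)\quad(0\le k<t),\qquad \beta=\textbf{SharedBern}\Big(\frac{s}{1+s}\Big).$$

It returns $Z=\gamma-\beta-2\gamma\beta$, where $\gamma=\sum_k2^k\beta_k$.

**Lemma 4 (Privacy of SN-VLM).** *With uniform coins, $Q(X)+Z$ is $(\epsilon,\delta)$-DP.*

Outputs are read as integers in $(-q/2,q/2)$. To exclude wraparound we take $q>2(n+n_b)$ for **SN-VBM** and $q>2(n+2^t)$ for **SN-VLM**.

**Theorem 2 (Verifiable DP of SN-VBM and SN-VLM).** *In the model of Section 2 and with the parameters above, both protocols satisfy Theorem 1(a)–(d), and the mechanisms they compute are $(\epsilon,\delta)$-DP. If some prover is honest, the adversary's entire view, including its decision to abort, is $(\epsilon,\delta+4\nu)$-DP in the honest clients' inputs.*

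The proofs are in Appendix A.2.

## 5 Performance Overview

Each coin takes $m$ triples and $m+1$ bit proofs. Thus **SN-VBM** uses $n_b$ coins and $mn_b$ triples, while **SN-VLM** uses $(t+1)\alpha$ coins and $(m+1)(t+1)\alpha+1$ triples. Since the protocols are unchanged, so are their running time and accuracy, for which we refer to [13].

## 6 Conclusion and Limitations

Verifiability of shared-noise counting follows from a binding lemma, a hiding lemma and the identity $\frac12\oplus b=\frac12$. The choice of noise circuit matters only in the privacy calculation.

Like [13], we do not implement $\mathcal F_{\mathsf{VCT}}$ or prevent aborts. Exact uniformity and statistical simulation are claims about the model with ideal functionalities. Replacing those by concrete protocols is a separate composition step [4], which in general gives computational guarantees. A replacement for $O_{\mathsf{OR}}$ must prove knowledge of its witness.

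## A Formal Proofs

### A.1 Security of $\Pi_f$

**Proof of Lemma 1.** Define $\hat{\mathbf x}$ according to the origin of $\langle x\rangle$.

- *Dealt by an honest client, by $Pv_*$ or by $\mathcal F_{\mathsf{VCT}}$, or a constant.* Take the sum of the openings of the coalition's provers. These are public, were delivered to the coalition, or were sent by it to $Pv_*$ and checked.
- *Dealt by a coalition member.* Take the accepted witness minus $\mathbf x_*$. The dealer knows $\mathbf x_*$, having sent it (as a client) or received it (as a prover).
- *An affine combination of earlier sharings.* Take the same combination.

The opening $\mathbf x_*$ always matches its commitment. By homomorphism, $\hat{\mathbf x}$ therefore opens the required product in each case. An equivocation gives two distinct openings of one commitment, and hence $\log_g h$ by (B). The whole execution runs in polynomial time given $pp$ and $\sigma$, so part 1 follows. The bound is uniform in $\sigma$, since the worst $\sigma$ can be given as advice.

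For part 2, induct along the execution. The claim about $\mathrm{val}(\hat{\mathbf x}+\mathbf x_*)$ holds by construction for dealt sharings and constants, and affine operations preserve it. Without equivocation, a successful **Open** returns $\mathrm{val}(\hat{\mathbf x}+\mathbf x_*)$, and the verifier opens its intended bit. In particular, $d$ and $e$ in (2) are correct, so the output of **ComMult** has value $ab$. ∎

**Proof of Lemma 2.** By (H), we may draw the commitments to $Pv_*$'s shares of secrets and triples uniformly, independently of all values. Everything the coalition receives is then of one of four kinds.

1. Those commitments. They are fresh uniform elements of $\mathbb G$.
2. Its own openings of honest inputs and triples, and the openings sent by $Pv_*$ in step 1 of **SharedCoin**, each with its commitment. These openings are fresh uniform pairs.
3. The two openings posted by $Pv_*$ in a call to **ComMult**. By (H) they are determined by public commitments and by their values $a_*-u_*$ and $b_*-v_*$, where a star marks the value of $Pv_*$'s share. The masks $u_*,v_*$ are uniform and independent of each other and of all messages of kinds 1 and 2. Neither $a_*,b_*$ nor any earlier message depends on them. So the two posted values are uniform and independent given the view so far.
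4. Verdicts of $O_{\mathsf{OR}}$ and of $Pv_*$'s checks. Those on messages of honest clients and of $Pv_*$ are always positive. The rest are determined by the view so far.

In each case, the law of the next message given the view so far does not involve $\sigma$. Hence neither does the law of $V$. ∎

**Proof of Theorem 1.** Let $\nu$ be the bound on the equivocation probability from Lemma 1.

*(a) Completeness.* Honest witnesses are valid. Honestly dealt openings match their commitments, and affine operations preserve this. So every check passes.

*(b) Unbiasedness.* Suppose some prover is honest. By Lemma 2, the uniform vector of $Pv_*$'s bits is independent of $V$. All other contributions to the coins are functions of $V$. Given $V$, the vector $(a_1,\dots,a_N)$ is thus a uniform vector XORed with a fixed one. It is therefore uniform and **independent of $V$**. It is also independent of $X$, since the honest inputs are fixed and $V$ determines the corrupted ones.

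Suppose instead that only the verifier is honest. Its bit for coin $i$ is first used in step 3. By then $X$, the coins $a_1,\dots,a_{i-1}$ and the provers' bits for coin $i$ are fixed, and an earlier abort also fixes them. So $a_i$ is uniform given $X,a_1,\dots,a_{i-1}$.

*(c) Soundness.* The intended value of $\langle y\rangle$ is $Q(X)+Z$. Apply Lemma 1 to the final **Open**.

*(d) Zero knowledge.* The simulator $\mathsf{Sim}(y_0,pp)$ runs one $\sigma$-execution with the adversary, playing the honest parties and the two functionalities. It outputs the adversary's view. It chooses $\sigma$ as follows:

> $Pv_*$ contributes $\frac12$ to every coin. One honest client has input $y_0-f(\frac12,\dots,\frac12)$, and the other honest clients have input $0$.

Compare this experiment with the real execution conditioned on $Y=y_0$. They have two things in common.

First, *$V$ has the same law in both.* By Lemma 2 this holds before conditioning. Conditioning does not change the law of $V$, because the coins, and hence $Y$, are independent of $V$ by the proof of (b).

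Second, *the intended value of $\langle y\rangle$ is $y_0+Q_C$ in both.* In the real execution this is what the conditioning says. In the simulation every coin has intended value $\frac12$ by (1), so the two terms $f(\frac12,\dots,\frac12)$ cancel.

Couple the experiments so that they have the same $V$. If $V$ ends in an abort, the views coincide. Otherwise the only new information the coalition receives is the opening $\mathbf y_*$ posted by $Pv_*$. Its commitment is determined by $V$. Unless $V$ contains an equivocation, Lemma 1 gives

$$\mathrm{val}(\mathbf y_*)=y_0+Q_C-\mathrm{val}(\hat{\mathbf y})$$

in both experiments, and the right side is determined by $V$ and $y_0$. By (H), $\mathbf y_*$ is then the same in both. The coalition's remaining messages and the outcome of the final checks are functions of $V$ and $\mathbf y_*$. The full views therefore differ with probability at most $\nu$. ∎

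### A.2 Privacy of SN-VBM and SN-VLM

We use two elementary facts.

**(P1)** Let $Z$ have mass function $P$ on the integers. Suppose that for each $\theta=\pm1$ we have $P(z)\le e^\epsilon P(z+\theta)$ outside a set of $P$-mass at most $\delta$. Then $Q(X)+Z$ is $(\epsilon,\delta)$-DP. Indeed, neighboring counts differ by at most $1$, so it suffices to sum the inequality over the event in question.

**(P2)** Suppose $M$ is $(\epsilon,\delta)$-DP and $M'$ is within statistical distance $\eta$ of $M$ on every database. Then $M'$ is $(\epsilon,\delta+4\eta)$-DP, because $1+e^\epsilon<4$ and

$$\Pr[M'(X)\in S]\le e^\epsilon\Pr[M(X')\in S]+\delta+\eta\le e^\epsilon\Pr[M'(X')\in S]+\delta+(1+e^\epsilon)\eta .$$

**Proof of Lemma 3.** Here $Z\sim\mathsf{Bin}(N,\frac12)$ and $\epsilon N\ge5$. For $0\le z\le N/2+\epsilon N/10$,

$$\frac{P(z)}{P(z+1)}=1+\frac{2z+1-N}{N-z}\le1+\frac{\epsilon N/5+1}{2N/5}\le1+\epsilon\le e^\epsilon .$$

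Hoeffding's inequality [11] states that $\Pr[Z\ge N/2+\lambda]\le e^{-2\lambda^2/N}$ for $\lambda\ge0$. So the larger values of $z$ have total mass at most $e^{-\epsilon^2N/50}\le(\delta/2)^2\le\delta$. The symmetry $z\mapsto N-z$ handles $\theta=-1$, and (P1) applies. ∎

**Proof of Lemma 4.** Update (3) keeps $z$ if $a_k=\pi_k$ and sets $z=\pi_k$ otherwise. The result is the digit $\pi_k$ at the highest position where the two strings differ, or $0$ if they agree. This is the indicator of $\sum_ka_k2^k<\lfloor p2^\alpha\rfloor$, so its mean is within $2^{-\alpha}$ of $p$. Giving the $t+1$ independent bits their exact means therefore changes the law of $Z$ by at most $(t+1)2^{-\alpha}\le\delta/8$ in statistical distance.

Now take the exact means. Give $\beta_k$ weight $2^k$ and $\beta$ weight $1$. A bit of weight $w$ has odds $s^w$ of being $1$. So the probability of a bit pattern is proportional to $s^{\gamma+\beta}$.

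We have $Z=\gamma$ if $\beta=0$, and $Z=-\gamma-1$ if $\beta=1$. Hence patterns correspond bijectively to the integers in $[-2^t,2^t-1]$, and $\gamma+\beta=|Z|$. On this interval,

$$P(z)=P(0)\,s^{|z|}\le s^{|z|}.$$

For each $\theta$, the inequality in (P1) can fail only at one endpoint, whose mass is at most $s^{2^t-1}\le\delta/2$. The exact mechanism is thus $(\epsilon,\delta/2)$-DP. Apply (P2) with $\eta=\delta/8$. ∎

**Proof of Theorem 2.** Both protocols are instances of $\Pi_f$, so Theorem 1 applies. Lemmas 3 and 4 give privacy of the mechanisms, and subtracting $n_b/2$ does not affect it. Finally, averaging Theorem 1(d) over $y_0$ shows that the adversary's view is within distance $\nu$ of $\mathsf{Sim}(Y,pp)$. This is a randomized function of the $(\epsilon,\delta)$-DP value $Y$, so it is $(\epsilon,\delta)$-DP as well. Then (P2) gives the last claim. ∎
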